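\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,setspace}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{example}{Example}

\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}

\title{Counterfeiting Informativeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether independent noise can reproduce rational social learning exactly. Bayesian agents act in sequence, unsure whether their private signals are informative or are i.i.d.\ noise. We call the noise a counterfeit if the whole sequence of actions has the same distribution in both cases. With two states, every informative source with a positive density of private beliefs has a counterfeit, which we give in closed form. With three or more states, we characterize the sources that can be counterfeited at all initial beliefs. They form a narrow family that contains Gamma waiting times and excludes Gaussian signals. The two-state result extends to non-uniform priors up to a sharp threshold.
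\end{abstract}

\maketitle
\onehalfspacing

\section{Introduction}

In the standard account of herding, two forces make people act alike: they watch one another, and their private signals reflect a common truth. If the signals are independent noise, only the first force is present. One might expect the absence of the second to leave some trace in a long record of choices. This paper asks whether it must.

We work in the model of \citet{huang2024}. Agents choose in sequence, each after seeing all earlier choices and one private signal. The signals come from a common source that is either informative about the state or produces i.i.d.\ noise. Huang asks whether an observer of the choices eventually becomes certain which is the case, and shows that he may not if the noise has thin tails. This leaves room for him to learn a great deal. We ask whether he can learn \emph{nothing}. We call an uninformative source a \emph{counterfeit} if it gives the infinite sequence of actions exactly the distribution that it has under the informative source.

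Here is an example. There are $n$ restaurants, and each customer privately observes one waiting time at each of them. At an ordinary restaurant the wait is the sum of two independent unit exponential stages. At an efficient restaurant there is only one stage. In one world exactly one restaurant is efficient, and customers try to find it. In the other world all waits are ordinary, and customers are reading meaning into noise. Every sequence of choices has the same probability in the two worlds. In particular, how soon a favorite emerges and how often it is overturned say nothing about whether there was anything to find. Example~\ref{ex:gamma} gives a short proof.

Our main results determine how general this is. With two states it is universal (Theorem~\ref{thm:two}). If $F_\fg$ and $F_\fb$ are the distribution functions of the private log-likelihood ratio in the good and bad states, then noise with distribution function
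\[
F_*(x)=\frac{F_\fg(x)+\ee^xF_\fb(x)}{1+\ee^x}
\]
is a counterfeit. The same noise works at every date and from every initial public belief, and no other distribution does.

With three or more states, counterfeits that work from every initial belief are exceptional (Theorem~\ref{thm:many}). Describe a signal by the belief $w=(w_1,\dots,w_n)$ that it would exactly cancel. A source can be counterfeited if and only if the density of $w$ in state $i$ has the form $\varphi(w_1\cdots w_n)/w_i$. The counterfeit is again unique and explicit. The restaurant example has this form, and Gaussian signals do not. In fact, with three or more states, Gaussian signals cannot be counterfeited even from the uniform belief alone (Proposition~\ref{prop:gauss}).

The mechanism is as follows. Under an informative source, a run of good actions makes the observer expect better signals, whereas the distribution of noise never changes. But an action reveals only on which side of a threshold the signal fell. With two states, the threshold and the observer's expectation are in one-to-one correspondence. A fixed distribution can therefore look optimistic at the thresholds used by an optimistic society and pessimistic at those used by a pessimistic one. With $n$ states, each public belief imposes $n-1$ conditions on the noise, and these are compatible only for special sources.

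These results assume that agents would be indifferent among actions if they knew the source to be noise. Without this indifference, equilibrium behavior depends on the noise, so a counterfeit must solve a fixed-point problem. We solve it for two states (Theorem~\ref{thm:prior}). Let $p>1/2$ be the prior of the favored state and $\gamma$ the prior that the source is informative. There is a counterfeit under which agents respond to their signals if and only if $(1-\gamma)p<1/2$.

\subsection*{Related Literature}
Sequential social learning goes back to \citet{banerjee1992}, \citet{bhw1992} and \citet{smith2000}. For many states, see \citet{arieli2021}, \citet{kartik2024} and \citet{chen2026}. The closest paper is \citet{huang2024}, from which we take the model and the observation that agents behave as though the source were informative. Her negative results cover thin-tailed noise, Gaussian noise of equal variance, and non-uniform priors. They show, for two states, that the two distributions of action sequences are not mutually singular. We determine when these distributions can be equal. We are not aware of earlier work on this question.

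Other failures of identification in social learning come from imperfect transmission. In \citet{jackson2026}, messages mutate at unknown rates. \citet{zhao2026} gives an example in which a garbled record of actions has the same distribution in both states. In our model every action is recorded without error. \citet{immorlica2026} study the value of knowing a signal's source when sources are redrawn and signals are observed.

That dependence on the past can be confused with a hidden common parameter is an old theme, familiar from P\'olya's urn and from the distinction between true and apparent contagion \citep{feller1943}. Here the dependence on the past cannot be chosen to fit. It is fixed by equilibrium and is the same under both sources. Similarly, an ignorant forecaster can pass tests designed for an informed one \citep{foster1998,sandroni2003}, but he does so by adapting to the history, which our noise cannot do. Finally, Gamma and Poisson races are established models of choice and ranking \citep{stern1990,popov}. We use such a race in Example~\ref{ex:gamma}.

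\section{Model}

The payoff-relevant state is $\theta\in\{1,\dots,n\}$, with $n\geq2$. A second state $\omega\in\{0,1\}$ equals $1$ with probability $\gamma\in(0,1)$, and $\Prob_\omega$ denotes probability conditional on $\omega$. Let $\Delta$ be the set of full-support distributions on $\{1,\dots,n\}$.

If $\omega=1$, the source is \emph{informative}: $\theta$ has distribution $\pi^1\in\Delta$, and given $\theta$ the signals $s_1,s_2,\dots$ are i.i.d.\ with law $\mu_\theta$. If $\omega=0$, the source is \emph{uninformative}: $\theta$ is uniform, and the signals are i.i.d.\ with law $\mu_0$ and independent of $\theta$. Agent $t=1,2,\dots$ sees $H_t=(a_1,\dots,a_{t-1})$ and $s_t$, and chooses $a_t\in\{1,\dots,n\}$ to maximize the probability that $a_t=\theta$. All of these distributions are common knowledge.

The baseline of \citet{huang2024} has $n=2$ and $\pi^1$ uniform. Other values of $\pi^1$ arise, for instance, if some of the source's output is made public before the first agent moves. When $n=2$ we call the states $\fg$ and $\fb$.

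\subsection*{Information Structure}
The measures $\mu_0,\mu_1,\dots,\mu_n$ are mutually absolutely continuous, with positive densities $f_0,f_1,\dots,f_n$ relative to a common measure. The \emph{neutral belief} of a signal $s$ is the point $w(s)\in\Delta$ given by
\[
w_i(s)=\frac{1/f_i(s)}{\sum_{j=1}^n1/f_j(s)}.
\]
A person who holds this belief and then sees $s$ from the informative source has a uniform posterior. We assume throughout that under each $\mu_i$ the neutral belief has an almost everywhere positive density $k_i$ with respect to $dw_1\cdots dw_{n-1}$. Thus signals are unbounded and ties have probability zero.

When $n=2$ we also use the private log-likelihood ratio $\ell=\log(f_\fg/f_\fb)$, with distribution functions $F_\fg$, $F_\fb$ and $F_0$. The assumption then says that $\ell$ has an almost everywhere positive density. We do not assume symmetry.

\subsection*{Agents' Behavior}
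The \emph{public belief} is $\pi^t_i=\Prob_1[\theta=i\mid H_t]$. Agent $t$'s posterior on $\theta$ is a mixture of the uniform distribution and her posterior given $\omega=1$, with positive weight on the latter. So, as in \citet[Lemma~1]{huang2024}, she chooses the $j$ that maximizes $\pi^t_jf_j(s_t)$. That is, $a_t=j$ when $w(s_t)\in C_j(\pi^t)$, where
\[
C_j(\pi)=\{w\in\Delta:\ w_j/\pi_j\leq w_i/\pi_i\text{ for all }i\}.
\]
This rule does not depend on $\mu_0$, and every finite history has positive probability under both sources.

\subsection*{Counterfeits}
An outside observer sees only actions and holds the belief $q_t=\Prob[\omega=1\mid H_t]$.

\begin{definition*}
The uninformative source $\mu_0$ is a \emph{counterfeit at $\pi^1$} of $(\mu_1,\dots,\mu_n)$ if the sequence $(a_1,a_2,\dots)$ has the same distribution under $\Prob_0$ and $\Prob_1$. Equivalently, $q_t=\gamma$ after every history. It is a \emph{counterfeit} if it is a counterfeit at every $\pi^1\in\Delta$.
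\end{definition*}

Only the density $k_0$ matters for actions, and uniqueness statements refer to it. Every almost everywhere positive probability density $k_0$ comes from an admissible source, namely $d\mu_0=(k_0/k_1)(w(s))\,d\mu_1$.

\section{Radial Sources}

Since $d\mu_i/d\mu_j=w_j/w_i$, the function $w_ik_i(w)$ is the same for all states $i$. Our characterization is a condition on this function. Write
\[
\Pi(w)=w_1w_2\cdots w_n.
\]
This product is largest at the center of the simplex, where it equals $n^{-n}$, and it vanishes at the boundary. It is thus a measure of how weak a signal is.

\begin{definition*}
An informative source is \emph{radial} if there is a Borel function $\varphi\geq0$ such that, for $i=1,\dots,n$ and almost every $w$,
\[
k_i(w)=\frac{\varphi(\Pi(w))}{w_i}.
\]
\end{definition*}

For $n=2$ this is just symmetry between the states. For $n\geq3$ it is much stronger than symmetry, because it reduces a function of $n-1$ variables to a function of one.

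\begin{example}[Waiting Times]\label{ex:gamma}
Fix $c>1$. A signal is a vector of $n$ independent Gamma variables with unit scale. In state $i$, coordinate $i$ has shape $c-1$ and the others have shape $c$. Let $\mu_0$ give all coordinates shape $c$. Then $f_i(s)/f_0(s)=(c-1)/s_i$, so $w=s/\sum_js_j$. This vector has a Dirichlet distribution, and the source is radial with $\varphi(u)$ proportional to $u^{c-1}$. The restaurant example is $c=2$.

For integer $c$ one can see directly that $\mu_0$ is a counterfeit. At public belief $\pi$, the agent chooses the $j$ that minimizes $s_j/\pi_j$. Under $\mu_0$, this is the winner of a race in which $n$ independent Poisson processes with rates $\pi_1,\dots,\pi_n$ each need $c$ arrivals. The first arrival belongs to process $i$ with probability $\pi_i$. The race then starts afresh, with $i$ needing $c-1$ arrivals and the others needing $c$. This is the race under $\mu_i$. The first arrival thus plays the part of a state drawn from the current public belief.
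\end{example}

\begin{example}[Heterogeneous Precision]
Suppose each agent independently draws her own shape $c$ from a fixed distribution on $(1,\infty)$, observes it, and then receives a signal as in Example~\ref{ex:gamma}. The densities $k_i$ are averaged over $c$, so this source is also radial.
\end{example}

\begin{example}[Gaussian Signals]\label{ex:gauss}
Let $\mu_i=\mathcal N(e_i,\sigma^2I_n)$, where $e_i$ is the $i$th unit vector. For $n=2$ this is equivalent to the usual one-dimensional Gaussian source, and it is radial. For $n\geq3$ it is symmetric in the states, but Theorem~\ref{thm:many} and Proposition~\ref{prop:gauss} imply that it is not radial.
\end{example}

\section{Main Results}

\subsection{A Benchmark}\label{sec:benchmark}
If signals were public, no noise could imitate an informative source for even two periods. For a set $B$ of signals, the events $\{s_1\in B\}$ and $\{s_2\in B\}$ are independent under $\Prob_0$. Under $\Prob_1$ their covariance is the variance of $\mu_\theta(B)$, which is positive for some $B$. A forger could restore this correlation by drawing one fictitious state for all agents, but that requires a common shock. The question is whether actions can be imitated without one.

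\subsection{Two States}

\begin{theorem}\label{thm:two}
Let $n=2$. Every informative source has a unique counterfeit. It is given by $F_0=F_*$, where
\begin{equation}\label{eq:Fstar}
F_*(x)=\frac{F_\fg(x)+\ee^xF_\fb(x)}{1+\ee^x}.
\end{equation}
\end{theorem}

The counterfeit is easy to sample. Draw a uniform variable $U$ and an independent standard logistic variable, and move the latter to the nearest point of the interval $[F_\fb^{-1}(U),F_\fg^{-1}(U)]$.

\citet{huang2024} requires $\mu_0$ to differ from $\mu_\fg$ and $\mu_\fb$, in order to exclude noise that copies the informative source in one state. The counterfeit meets this requirement, since $F_\fg<F_*<F_\fb$ everywhere. An observer of signals would therefore identify it with certainty in the long run.

\subsection{Three or More States}

\begin{theorem}\label{thm:many}
Let $n\geq3$. An informative source has a counterfeit if and only if it is radial. In that case the counterfeit is unique, and
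\begin{equation}\label{eq:k0}
k_0(w)=n\,\varphi(\Pi(w))+(n-1)\int_0^{\Pi(w)}\frac{\varphi(u)}{u}\,du.
\end{equation}
\end{theorem}

No smoothness or symmetry is assumed. In particular, a source that treats the states asymmetrically can always be counterfeited when there are two of them, and never when there are more. For $\varphi(u)\propto u^{c-1}$, formula \eqref{eq:k0} gives the symmetric Dirichlet density with parameter $c$, which extends the conclusion of Example~\ref{ex:gamma} to all real $c>1$.

\subsection{Gaussian Private Signals}
From a given initial belief, society can reach only countably many public beliefs. Being a counterfeit at that belief is therefore a weaker requirement than being a counterfeit. For Gaussian signals, both uniqueness and impossibility survive this weakening.

\begin{proposition}\label{prop:gauss}
Consider the Gaussian source of Example~\ref{ex:gauss}, and let $\pi^1$ be uniform.
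\begin{enumerate}
\item[(i)] If $n=2$, then $F_*$ is the only counterfeit at $\pi^1$. It is not Gaussian, and $F_*(-x)/F_\fg(-x)\to2$ as $x\to\infty$.
\item[(ii)] If $n\geq3$, there is no counterfeit at $\pi^1$. Moreover, there are $t$ and $\eps>0$, depending only on $n$ and $\sigma$, such that for every $\mu_0$ the distributions of $H_t$ under $\Prob_0$ and $\Prob_1$ are at least $\eps$ apart in total variation.
\end{enumerate}
\end{proposition}

Part (ii) rests on a complementarity. Suppose action $1$ is well ahead of action $2$, and action $3$ is far behind both. Now raise the public belief in state $3$. Under any noise, this can only draw agents away from action $2$. Under the Gaussian source it makes action $2$ \emph{more} likely, because signals that favor $2$ over $1$ are much more common in state $3$ than in state $1$. The proof finds two actual histories that display this effect.

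\section{Connections to Other Notions of Learning}

With two states and unbounded informative signals, \citet{smith2000} show that almost surely the public belief converges to the truth and all but finitely many agents choose $\theta$. A counterfeit inherits every consequence of this that can be stated in terms of actions.

\begin{corollary}\label{cor:herd}
Let $n=2$ and $F_0=F_*$. Under both sources, actions converge almost surely to a limit $a_\infty$, and $\Prob_\omega[a_\infty=\fg\mid H_t]=\pi^t_\fg$ for all $t$. The herd is correct with probability $1$ if $\omega=1$ and with probability $1/2$ if $\omega=0$. The probability that the observer assigns to $\theta=a_\infty$ in the limit is $(1+\gamma)/2$.
\end{corollary}

Thus, under pure noise, the public belief is a perfectly calibrated forecast of the eventual consensus. An analyst who treats the consensus as the truth will find that early agents were exactly as accurate as the informative model predicts.

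\section{Analysis}

\subsection{A One-Period Condition}
Call $\pi$ \emph{reachable} from $\pi^1$ if it is the public belief after some finite history, possibly the empty one.

\begin{lemma}\label{lem:one}
The source $\mu_0$ is a counterfeit at $\pi^1$ if and only if
\begin{equation}\label{eq:one}
\int_{C_j(\pi)}k_0=\sum_{i=1}^n\pi_i\int_{C_j(\pi)}k_i\qquad\text{for all }j
\end{equation}
at every $\pi$ reachable from $\pi^1$. It is a counterfeit if and only if \eqref{eq:one} holds at every $\pi\in\Delta$.
\end{lemma}

With two states, the agent chooses $\fb$ when $\ell<x=\log(\pi_\fb/\pi_\fg)$. Condition \eqref{eq:one} then reads $F_0(x)=\pi_\fg F_\fg(x)+\pi_\fb F_\fb(x)$, which is \eqref{eq:Fstar}. This function is increasing because a higher threshold goes with more weight on $F_\fb$, the larger of the two distribution functions.

\subsection{Proof Sketch of Theorem~\ref{thm:many}}
In the coordinates $x_i=\log w_i$, taken up to a common constant, each $C_j(\pi)$ is an orthant with its corner at $\log\pi$. Let $\psi=\Pi w_ik_i$, which does not depend on $i$. Differentiating \eqref{eq:one} once along each edge of the orthant gives one equation for the noise density for each action $j$. We show that these $n$ equations can hold together only if some function $T$ satisfies
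\begin{equation}\label{eq:key}
\nabla T=(T+\psi)\,\nabla\log\Pi.
\end{equation}
For $n=2$ this is an ordinary differential equation, and it does not restrict $\psi$. For $n\geq3$ the level sets of $\Pi$ are connected hypersurfaces. Equation \eqref{eq:key} makes $T$ constant on each of them, and hence $\psi$ as well.

Conversely, for a radial source we solve \eqref{eq:key} and consider the matrix
\[
K_{ij}=\pi_i\int_{C_j(\pi)}(k_0-k_i).
\]
Its rows sum to zero, and \eqref{eq:one} says that its columns do. We express $K_{ij}$ as an integral over the common face of $C_i(\pi)$ and $C_j(\pi)$, and this shows that $K$ is symmetric.

\section{Discussion}

\subsection{Non-Uniform Prior}
Now let $n=2$, and let $\theta$ be independent of $\omega$ with $\Prob[\theta=\fg]=p>1/2$. An agent who suspects noise then leans toward $\fg$, by an amount that depends on $f_0(s_t)$. \citet[Proposition~6]{huang2024} shows that the observer cannot learn $\omega$ with probability one, since a society convinced that the source is noise would settle on its default action. The next result shows that he may learn nothing about $\omega$ even though agents never stop responding to their signals.

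\begin{theorem}\label{thm:prior}
Fix any informative source.
\begin{enumerate}
\item[(i)] If $(1-\gamma)p<1/2$, there is an uninformative source, distinct from $\mu_\fg$ and $\mu_\fb$, with the following properties in equilibrium. After every history, $q_t=\gamma$ and both actions have positive probability. Moreover, $a_t\to\theta$ almost surely under $\Prob_1$.
\item[(ii)] If $(1-\gamma)p\geq1/2$, then for every uninformative source and every equilibrium in which $q_t=\gamma$ for all $t$, all agents choose $\fg$ almost surely.
\end{enumerate}
\end{theorem}

If $\gamma\geq1/2$, part (i) covers every prior. The construction is explicit, and it now depends on $p$ and $\gamma$.

\subsection{Connections to Random Utility}
Under noise, an agent maximizes $\log\pi_j-\log w_j$, where the distribution of $w$ does not depend on $\pi$. This is an additive random utility model. Theorems~\ref{thm:two} and~\ref{thm:many} therefore also answer a static question. They identify the sources for which a Bayesian's average choices, as a function of her log prior, are those of an uninformed person with taste shocks. The symmetry of $K$ plays the role that symmetry of cross-derivatives plays in that theory \citep{mcfadden1981}.

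\subsection{Simultaneous Moves}
A counterfeit needs the public belief to be updated after every action. Suppose that a platform, just once, lets two agents act on the same history, at public belief $\pi$. Under noise their actions are conditionally independent. Under the informative source, the events that they choose $j$ have covariance equal to the variance of $\int_{C_j(\pi)}k_\theta$ when $\theta\sim\pi$. This is positive if $j$ minimizes $\pi_j$, because then $k_j>k_i$ almost everywhere on $C_j(\pi)$ for each state $i\neq j$. One simultaneous move therefore rules out exact imitation.

\section{Conclusion}

When agents choose between two options, the complete record of a rational herd may contain no evidence that anyone knew anything. With more options, noise can achieve this at all initial beliefs exactly when the source is radial.

Two limitations should be noted. First, the necessity half of Theorem~\ref{thm:many} uses all initial beliefs. By continuity it also applies to a single initial belief from which a dense set of beliefs is reachable, and Proposition~\ref{prop:gauss} settles the Gaussian case. We do not characterize counterfeits at a single belief for general sources. Second, our agents try to match the state. Other payoffs change the regions $C_j(\pi)$ and may lead to other families of sources.

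\appendix
\numberwithin{equation}{section}

\section{Omitted Proofs From the Main Text}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
After a history with public belief $\pi$, the left side of \eqref{eq:one} is the conditional probability of action $j$ under $\Prob_0$, and the right side is its conditional probability under $\Prob_1$. All finite histories have positive probability, so the two laws agree if and only if all these conditional probabilities agree. The second statement follows because each belief is reachable from itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\Lambda(x)=\ee^x/(1+\ee^x)$. At the public belief with $\pi_\fb=\Lambda(x)$, the agent chooses $\fb$ when $\ell<x$. By Lemma~\ref{lem:one}, $\mu_0$ is a counterfeit if and only if $F_0=(1-\Lambda)F_\fg+\Lambda F_\fb=F_*$.

It remains to check that $F_*$ is admissible. Since $dF_\fg=\ee^x\,dF_\fb$, the difference $F_\fb-F_\fg$ increases strictly on $(-\infty,0)$ and decreases strictly on $(0,\infty)$. It vanishes at $\pm\infty$, so it is positive. The function $F_*$ is locally absolutely continuous, has limits $0$ and $1$, and satisfies
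\[
F_*'=(1-\Lambda)F_\fg'+\Lambda F_\fb'+\Lambda'\,(F_\fb-F_\fg)>0
\]
almost everywhere. So it is a distribution function with a positive density.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:herd}]
Under $\Prob_1$ we have $a_\infty=\theta$ almost surely, which gives the claims for $\omega=1$. Convergence and the conditional law of $a_\infty$ depend only on the law of actions, so they carry over to $\Prob_0$. Under $\Prob_0$ the state is uniform and independent of the actions. Given the entire action sequence, $\omega=1$ still has probability $\gamma$, so $\theta=a_\infty$ has probability $\gamma+(1-\gamma)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\subsubsection*{Preliminaries}
Let $V$ be the quotient of $\R^n$ by the constant vectors. Identify $V$ with $\Delta$ by $w_i(x)=\ee^{x_i}/\sum_m\ee^{x_m}$. For each $j$, \emph{chart $j$} identifies $V$ with $\R^{n-1}$ by setting $x_j=0$. Changes of chart have determinant $\pm1$, so all charts give the same Lebesgue measure $dx$, and $dw_1\cdots dw_{n-1}=\Pi\,dx$. The densities on $V$ are therefore $\rho_i=\Pi k_i$ for $i=0,\dots,n$. For $i\geq1$ we have $\rho_i=\psi/w_i$, with $\psi$ independent of $i$. The source is radial if and only if $\psi$ is almost everywhere a function of $\Pi$.

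Let $\partial_i$ denote the derivative in direction $e_i$. The directions $e_1,\dots,e_n$ span $V$, and
\begin{equation}\label{eq:derivs}
\partial_iw_i=w_i(1-w_i),\qquad \partial_i\log\Pi=1-nw_i.
\end{equation}
If $\pi=w(u)$, then
\begin{equation}\label{eq:orthant}
C_j(\pi)=\Big\{u+\sum_{m\neq j}t_me_m:\ t_m\geq0\Big\},
\end{equation}
which is the orthant $\{x\geq u\}$ in chart $j$. Condition \eqref{eq:one} prescribes the probability of every such orthant under $\rho_0$. Hence there is at most one counterfeit. The theorem now follows from the next two lemmas.

\begin{lemma}\label{lem:nec}
If $n\geq3$ and a counterfeit exists, then the source is radial.
\end{lemma}

\begin{proof}
For $i=1,\dots,n$, put
\[
d_i=\rho_0-\rho_i,\qquad I_i(x)=\int_0^\infty d_i(x+te_i)\,dt.
\]
Since $d_i$ is integrable, $I_i$ is defined almost everywhere and locally integrable, and $\partial_iI_i=-d_i$. All derivatives in this proof are in the sense of distributions.

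Fix $j$, work in chart $j$, and let $E_i(u)=\int_{x\geq u}d_i(x)\,dx$. Condition \eqref{eq:one} says that
\begin{equation}\label{eq:E}
\sum_{i=1}^n\ee^{u_i}E_i(u)=0\qquad\text{for all }u.
\end{equation}
Apply the operator $\prod_{m\neq j}(-\partial_m)$. The term $i=j$, in which $u_j=0$, becomes $d_j$. For $i\neq j$, the factors with $m\neq i$ turn $\ee^{u_i}E_i$ into $\ee^{u_i}I_i$, and the remaining factor turns this into $\ee^{u_i}(d_i-I_i)$. Divide by $\sum_m\ee^{u_m}$ and use $\sum_iw_id_i=\rho_0-n\psi$. We obtain
\[
\rho_0-n\psi=\sum_{i\neq j}w_iI_i\qquad\text{almost everywhere.}
\]
This holds for every $j$, and the left side does not depend on $j$. So the functions $w_iI_i$ all equal one function $T$, and
\begin{equation}\label{eq:rho0}
\rho_0=n\psi+(n-1)T.
\end{equation}
By \eqref{eq:derivs} and \eqref{eq:rho0}, for every $i$,
\[
\partial_iT=\partial_i(w_iI_i)=(1-w_i)T-w_i\rho_0+\psi=(T+\psi)(1-nw_i).
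\]
Thus $T$ has locally integrable first derivatives and satisfies \eqref{eq:key}.

The function $\log\Pi=\sum_ix_i-n\log\sum_i\ee^{x_i}$ is smooth and strictly concave on $V$, with its maximum at $0$. Along each open ray from $0$ it has a negative derivative and tends to $-\infty$. Hence, for any Euclidean norm on $V$, the map $x\mapsto(\log\Pi(x),x/|x|)$ is a diffeomorphism from $V\setminus\{0\}$ onto $(-\infty,-n\log n)\times S^{n-2}$. In these coordinates, \eqref{eq:key} says that the derivatives of $T$ along the sphere vanish and that its derivative in the first coordinate is $T+\psi$. The sphere is connected because $n\geq3$. So $T=\tau(\log\Pi)$ almost everywhere for a locally absolutely continuous $\tau$, and $\psi=(\tau'-\tau)(\log\Pi)$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:suf}
If $n\geq3$ and the source is radial, then \eqref{eq:k0} is an almost everywhere positive probability density that satisfies \eqref{eq:one} at every $\pi\in\Delta$.
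\end{lemma}

\begin{proof}
We have $\psi=\Pi\,\varphi(\Pi)$. Define
\[
J(y)=\int_0^y\frac{\varphi(u)}u\,du,\qquad T=\Pi\,J(\Pi),\qquad\rho_0=n\psi+(n-1)T.
\]
Then $\rho_0/\Pi$ is the function in \eqref{eq:k0}, and $\rho_0\geq n\psi>0$ almost everywhere.

\emph{Step 1: $J(y)<\infty$ for $y<n^{-n}$.} Along a line in direction $e_i$, the coordinate $w_i$ increases from $0$ to $1$ and the other coordinates of $w$ are fixed multiples of $1-w_i$. The product $\Pi$ increases from $0$ until $w_i=1/n$ and then decreases to $0$. The lines on which $\Pi$ exceeds $y$ form a nonempty open set, so by Fubini's theorem $\rho_i$ is integrable on one of them. Consider the half of this line where $w_i<1/n$. There $d\Pi/\Pi=(1-nw_i)\,dx_i\leq dx_i$, and $\Pi/w_i=\prod_{m\neq i}w_m$ is at least some $\beta>0$. Integrating over this half-line,
\[
J(y)\leq\int\varphi(\Pi)\,dx_i\leq\beta^{-1}\int\rho_i\,dx_i<\infty.
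\]
In particular, $J(y)\to0$ as $y\to0$.

\emph{Step 2: $\rho_0$ has mass one.} Take a line in direction $e_i$ that misses the origin and on which $\rho_i$ is integrable. Almost every line qualifies. On it, $\Pi$ is smooth, piecewise monotone and bounded away from $n^{-n}$. So $T$ is locally absolutely continuous there, and the chain rule gives $\partial_iT=(T+\psi)(1-nw_i)$. Hence
\begin{equation}\label{eq:flux}
\partial_i\Big(\frac T{w_i}\Big)=\frac{(T+\psi)(1-nw_i)-(1-w_i)T}{w_i}=\rho_i-\rho_0.
\end{equation}
Also $0\leq T/w_i\leq J(\Pi)$, which tends to $0$ at both ends of the line. Since $\rho_0\geq0$, it follows that $\rho_0$ and $\rho_i$ have the same integral on the line. By Fubini's theorem, $\int\rho_0=1$.

\emph{Step 3: symmetry.} Fix $\pi=w(u)$ and let $K_{ij}=\pi_i\int_{C_j(\pi)}(\rho_0-\rho_i)\,dx$. For $i\neq j$, parametrize $C_j(\pi)$ by \eqref{eq:orthant} and integrate out $t_i$ using \eqref{eq:flux}. This gives
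\[
K_{ij}=\int_{[0,\infty)^{n-2}}\Big(\frac{\pi_i}{w_i}\,T\Big)\Big(u+\sum_{m\neq i,j}t_me_m\Big)\,dt.
\]
At the points in this integral, $\pi_i/w_i=\pi_j/w_j$. So $K_{ij}=K_{ji}$. The sets $C_j(\pi)$ partition $V$ up to a null set, so Step~2 gives $\sum_jK_{ij}=0$ for all $i$. By symmetry, $\sum_iK_{ij}=0$ for all $j$, which is \eqref{eq:one}.
\end{proof}

\section{Gaussian Private Signals}

Let $\eta=1/\sigma^2$, and let $L_i$ be $\eta$ times the $i$th coordinate of the signal. Then $f_i/f_j=\ee^{L_i-L_j}$. In state $\theta$ the $L_i$ are independent normal variables with variance $\eta$. The mean of $L_\theta$ is $\eta$, and the other means are $0$. Let $M(y)$ be the probability that a $\mathcal N(0,2\eta)$ variable exceeds $y$. We use three standard facts about normal tails. First, $-1/(2\eta)<(\log M)''<0$. Second, $(\log M)'(y)=O(y)$ as $y\to\infty$. Third, for fixed $a$,
\begin{equation}\label{eq:mills}
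\frac{M(y-a)}{M(y)}\sim\exp\Big(\frac{ay}{2\eta}-\frac{a^2}{4\eta}\Big)\qquad\text{as }y\to\infty.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}(i)]
Let $r=\log(\pi_\fg/\pi_\fb)$. Action $\fg$ moves $r$ to
\[
U(r)=r+\log M(-r-\eta)-\log M(-r+\eta),
\]
and action $\fb$ moves it to $-U(-r)$. The bounds on $(\log M)''$ give $0<U'<1$, and \eqref{eq:mills} gives $U(r)\to0$ as $r\to-\infty$. The increment $U(r)-r$ is positive and continuous, and it tends to $0$ as $r\to\infty$. So $U$ is an increasing bijection from $\R$ onto $(0,\infty)$.

The set $\mathcal R$ of reachable values of $r$ contains $0$, is symmetric, and is closed under $U$. We claim that it is dense. Call a component of the complement of its closure a \emph{gap}. The iterates of $0$ under $U$ tend to infinity with increments tending to zero. So all gaps are bounded, and only finitely many exceed any given positive length. If there is a gap, there is therefore a longest one, $I$, and by symmetry we may take $I\subset(0,\infty)$. But $U^{-1}(I)$ is then a strictly longer open interval that misses $\mathcal R$, a contradiction.

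By Lemma~\ref{lem:one}, a counterfeit at the uniform belief has $F_0(-r)=F_*(-r)$ for all $r\in\mathcal R$. By continuity, $F_0=F_*$.

Finally, $F_\fg(-x)=M(x+\eta)$ and $F_\fb(-x)=M(x-\eta)$, so \eqref{eq:mills} gives $F_*(-x)\sim2M(x+\eta)$. The distribution $F_*$ is symmetric about zero. If it were normal, this tail would force its variance to be $2\eta$, so that $F_*(-x)=M(x)$. This is impossible because $M(x)/M(x+\eta)\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}(ii)]
Write $v=\log\pi$, up to a common constant. Let $Q_j(v)$ be the probability that $j$ maximizes $v_j+\sqrt\eta Z_j$, where the $Z_j$ are independent standard normal variables. In state $i$, action $j$ has probability $Q_j(v+\eta e_i)$, and observing it adds the logarithm of this number to $v_i$. We use only histories made of actions $1$ and $2$. After such a history $v_3=\dots=v_n$, so the belief is described by
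\[
r=v_1-v_2,\qquad z=v_1-v_3.
\]
All constants below depend only on $n$ and $\eta$.

\emph{Step 1: there is $K_0$ such that, for every large $B$, some reachable belief has $|r|\leq1$ and $B\leq z\leq B+K_0$.} During an initial run of action $2$ we have $v=Ae_2$. Each action raises $A$ by $\log Q_2((A+\eta)e_2)-\log Q_2(Ae_2+\eta e_1)$, which is positive, continuous and bounded on $A\geq0$. So $A$ tends to infinity in bounded steps.

Now let one agent choose action $1$. She does so when $L_1-L_2>A$ and $L_1>L_m$ for all $m\geq3$. In each state, $L_1-L_2$ is independent of $(L_1+L_2,L_3,\dots,L_n)$. So the conditional probability of the second event given the first tends to one as $A\to\infty$. The probabilities of her action in states $1$, $2$ and $3$ are thus asymptotic to $M(A-\eta)$, $M(A+\eta)$ and $M(A)$. By \eqref{eq:mills}, the new belief has $r=o(1)$ and $z=A/2+O(1)$. This proves the claim.

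\emph{Step 2: two reachable beliefs.} Let $R$ be large and $B\geq3R$. Start from the belief in Step~1 and append a run of action $1$. Suppose that $-1\leq r\leq R$ and $z\geq B$. The next action raises $r$ and $z$ by
\[
\log\frac{Q_1(v+\eta e_1)}{Q_1(v+\eta e_2)}>0\qquad\text{and}\qquad\log\frac{Q_1(v+\eta e_1)}{Q_1(v+\eta e_3)}>0,
\]
respectively. With $\Phi$ the standard normal distribution function,
\[
Q_1(v)=\E\prod_{m\neq1}\Phi\big(Z_1+(v_1-v_m)/\sqrt\eta\big).
\]
Since $r\leq z$ and $\Phi$ is log-concave, $Q_1(v+\eta e_2)\leq Q_1(v+\eta e_3)$. So $z$ rises by no more than $r$ does. Hence $(r,z)$ stays in a compact set while $r\leq R$, and $r$ exceeds $R$ after finitely many steps.

Moreover, $Q_1(v+\eta e_2)$ is bounded below by a positive constant, and a union bound gives $1-Q_1(v+\eta e_2)\leq(n-1)M(r-\eta)$. So each step raises $r$ by at most $K_1M(r-\eta)\leq K_1$, for a constant $K_1$. The step that crosses $R$ therefore has size at most $\delta=K_1M(R-K_1-\eta)$.

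Take $B=3R$ and stop just after the crossing. Then take $B=5R$ and stop just before it. We obtain reachable beliefs $(r,z)$ and $(r',z')$ with
\begin{equation}\label{eq:pair}
R-\delta\leq r'\leq R<r\leq R+\delta,\qquad3R\leq z\leq4R+O(1),\qquad z'\geq5R.
\end{equation}

\emph{Step 3: comparison.} At $(r,z)$, action $2$ is chosen when
\[
L_2-L_1>r\qquad\text{and}\qquad L_m-L_2<z-r\ \text{ for all }m\geq3.
\]
For large $R$, \eqref{eq:pair} gives $r'\leq r$ and $z'-r'\geq z-r$. So every signal that leads to action $2$ at $(r,z)$ also does so at $(r',z')$. Under any $\mu_0$, action $2$ is thus at least as likely at $(r',z')$ as at $(r,z)$.

We show that the informative source reverses this inequality. Put $\alpha_1=M(R+\eta)$, $\alpha_2=M(R-\eta)$ and $\alpha_i=M(R)$ for $i\geq3$. In state $i$, the event $L_2-L_1>r$ has probability $\alpha_i(1+O(R\delta))$. If it occurs and action $2$ is not chosen, then $L_m-L_1>z$ for some $m\geq3$, which has probability at most $nM(3R-\eta)$. The same holds at $(r',z')$. Both $R\delta$ and $M(3R-\eta)/\alpha_i$ vanish faster than any exponential in $R$. So at both beliefs, action $2$ has probability $\alpha_i(1+O(\ee^{-6R}))$ in state $i$.

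At both beliefs $\pi_2/\pi_1=\ee^{-R}(1+O(\delta))$. Let $\zeta$ and $\zeta'$ be the total weights that the two beliefs put on states $3,\dots,n$, and let
\[
\bar\alpha=\frac{\alpha_1+\ee^{-R}\alpha_2}{1+\ee^{-R}}.
\]
By \eqref{eq:mills}, $\bar\alpha\sim2\alpha_1=o(\alpha_3)$. Under $\Prob_1$, the probability of action $2$ at $(r,z)$ is therefore $(1-\zeta)\bar\alpha+\zeta\alpha_3+O(\ee^{-6R}\alpha_3)$, and likewise at $(r',z')$. The first probability minus the second is
\[
(\zeta-\zeta')(\alpha_3-\bar\alpha)+O(\ee^{-6R}\alpha_3).
\]
By \eqref{eq:pair}, $\zeta$ is at least a positive constant times $\ee^{-4R}$, while $\zeta'\leq n\ee^{-5R}$. So the difference is positive for large $R$.

Fix such an $R$, and choose $t$ so that $H_t$ covers both histories and the action that follows each. These choices do not depend on $\mu_0$. Both histories have positive probability under $\Prob_1$, so the strict inequality between the two conditional probabilities holds for every distribution of $H_t$ within some total variation distance $\eps$ of its distribution under $\Prob_1$. No uninformative source satisfies that inequality.
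\end{proof}

\section{Non-Uniform Prior}

In this section $\pi_t=\Prob_1[\theta=\fg\mid H_t]$ and $p_t=\Prob[\theta=\fg\mid H_t]$. If $q_t=\gamma$, then
\begin{equation}\label{eq:pt}
p_t=\gamma\pi_t+(1-\gamma)p.
\end{equation}
We use the overturning principle of \citet{smith2000}: $a_t=\fg$ implies $p_{t+1}\geq1/2$, and $a_t=\fb$ implies $p_{t+1}\leq1/2$. It holds because $p_{t+1}$ is an average of agent $t$'s posteriors over signals at which her action is optimal.

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
For part (ii), mutual absolute continuity gives $\pi_{t+1}>0$ after every history of positive probability. By \eqref{eq:pt}, $p_{t+1}>(1-\gamma)p\geq1/2$. So $a_t=\fg$ almost surely.

For part (i), let $\kappa=(1-\gamma)(2p-1)/\gamma$. The hypothesis is equivalent to $\kappa<1$, and $\kappa>0$.

\emph{Step 1: ranking signals.} Let $m=\mu_\fg+\mu_\fb$. Under $m$, the private belief $d\mu_\fg/dm$ has a positive density on $(0,1)$. Define the rank $z(s)\in(0,2)$ as the $m$-measure of the signals whose private belief is lower than that of $s$. Then $m$ induces Lebesgue measure on ranks, and the private belief is $\xi(z)$ for an increasing homeomorphism $\xi:(0,2)\to(0,1)$. Put
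\[
G(z)=\int_0^z\xi,\qquad D(z)=\int_0^z(1-2\xi).
\]
The rank has distribution function $G$ under $\mu_\fg$ and $G+D$ under $\mu_\fb$. The function $D$ is strictly concave and vanishes at $0$ and $2$, and $|D'|\leq1$. So $0<D(z)\leq\min\{z,2-z\}$ on $(0,2)$.

\emph{Step 2: the noise.} Define
\[
Y=\frac{(1+\kappa)\xi}{1-\kappa+2\kappa\xi},\qquad\lambda=\frac{1-\kappa+2\kappa\xi}{\kappa D},\qquad
y(z)=\int_z^2Y(u)\,\lambda(u)\exp\Big(-\int_z^u\lambda\Big)\,du.
\]
Because $\kappa<1$, the function $Y$ increases strictly from $0$ to $1$ and satisfies $Y\geq\xi$, and the integral of $\lambda$ diverges at both $0$ and $2$. Divergence at $2$ makes $y(z)$ a weighted average of $Y$ over $(z,2)$. So $Y(z)<y(z)<1$, and $y(z)\to1$ as $z\to2$. Divergence at $0$ makes the weight concentrate near $0$ as $z\to0$, so $y(z)\to0$. Finally,
\[
y'=\lambda(y-Y)>0.
\]
Hence $y$ is an increasing homeomorphism from $(0,2)$ onto $(0,1)$.

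Let $h=(y-\xi)/\kappa$, which is positive. The differential equation for $y$ gives
\begin{equation}\label{eq:h}
(G+yD)'=\xi+y(1-2\xi)+\frac{(1-\kappa+2\kappa\xi)y-(1+\kappa)\xi}{\kappa}=h.
\end{equation}
The function $G+yD$ runs from $0$ to $1$. So $d\mu_0=h(z(s))\,dm$ defines a probability measure equivalent to $m$, under which the rank has distribution function $G+yD$. This lies strictly between $G$ and $G+D$, so $\mu_0$ differs from $\mu_\fg$ and $\mu_\fb$.

\emph{Step 3: equilibrium.} We show by induction that $q_t=\gamma$. This is true for $t=1$. Suppose it is true after a history with public belief $\pi\in(0,1)$. For an agent whose signal has rank $z$, the posterior of $\fg$ minus the posterior of $\fb$ has the sign of
\[
\gamma\big[\pi\xi-(1-\pi)(1-\xi)\big]+(1-\gamma)(2p-1)h=\gamma\big[y(z)-(1-\pi)\big].
\]
Up to a null set of signals, she therefore chooses $\fb$ exactly when $z<z_\pi:=y^{-1}(1-\pi)$. Both actions have positive probability. By \eqref{eq:h}, the probability of $\fb$ under $\Prob_0$ is
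\[
G(z_\pi)+(1-\pi)D(z_\pi)=\pi G(z_\pi)+(1-\pi)\big(G(z_\pi)+D(z_\pi)\big),
\]
which is its probability under $\Prob_1$. So $q_{t+1}=\gamma$.

\emph{Step 4: correct herding.} Under $\Prob_1$, the martingale $\pi_t$ converges almost surely to $\Prob_1[\theta=\fg\mid a_1,a_2,\dots]$. By Bayes' rule, whichever action is taken,
\[
|\pi_{t+1}-\pi_t|\geq\pi_t(1-\pi_t)D(z_{\pi_t}).
\]
The right side is a positive continuous function of $\pi_t\in(0,1)$. So the limit is $0$ or $1$, and hence it equals the indicator of $\{\theta=\fg\}$ almost surely. By \eqref{eq:pt}, $p_t$ converges to $\gamma+(1-\gamma)p>1/2$ when $\theta=\fg$ and to $(1-\gamma)p<1/2$ when $\theta=\fb$. By the overturning principle, $a_t=\theta$ for all large $t$.
\end{proof}

\end{document}
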